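\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsthm,mathtools,amssymb,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\setlist[enumerate,1]{label=(\roman*)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Med}{Med}
\newcommand{\tree}{\mathcal T}
\newcommand{\cut}{\mathsf C}
\newcommand{\eps}{\varepsilon}

\title{\textbf{A Sparse Nested Sinkhorn Recursion:\\ The Nested Distance From Subexponentially Many Scenarios}}
\author{Claude}
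\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nested Sinkhorn divergence of two scenario trees is computed by a backward recursion through all pairs of nodes. We show that almost all of these pairs can be omitted, and that one of the trees can be replaced by an arbitrary process which is accessible only by simulation. Suppose that the remaining tree has $T$ stages, $\tilde n$ leaves and bounded branching, and that the cost is bounded. For every $\alpha>0$, the divergence is obtained to accuracy~$\delta$ from $2^{\alpha T}\operatorname{poly}(1/\delta)$ simulated scenarios and $\tilde n\,2^{\alpha T}\operatorname{poly}(1/\delta)$ evaluations of the cost. A nearly optimal transport plan can be sampled within bounds of the same form. The bounds are uniform in the regularization parameter and include the nested distance itself. For trees which branch at every node the effort is $\tilde n^{1+\alpha}$, and the exponent~$1$ is optimal.

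\medskip\noindent\textbf{Classification:} 90C08, 90C15, 65C05, 68W20
\end{abstract}

\section{Introduction}

The nested distance compares stochastic processes together with the information which they reveal over time. It goes back to Pflug~\cite{Pflug} and Pflug and Pichler~\cite{PP12}. Its main use is to assess how well a scenario tree represents a much larger, often continuous, process in a multistage stochastic program.

Pichler and Weinhardt \cite[Theorem~4.1]{PW} prove that the entropic relaxation of the nested distance of two trees is solved by a backward recursion of small Sinkhorn problems, cf.\ also Qu and Tran~\cite{QT}. The recursion visits every pair of nodes of equal stage. For trees with $n$ and $\tilde n$ leaves it evaluates the cost $n\,\tilde n$ times. The adapted Sinkhorn algorithm of Eckstein and Pammer~\cite{EP} and the parallel solver of Bontorno and Hou~\cite{BH} work with all pairs as well. Hou and Toh~\cite{HT} prune the recursion by lower bounds. This saves most pairs if the bounds are accurate, but no deterministic method is subquadratic for general costs (Proposition~\ref{prop:lower} below).

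A general process is usually replaced by a conditionally sampled tree first, cf.\ Pflug and Pichler~\cite{PP26}. Two draws per node already lead to $2^T$ scenarios in $T$ stages. Recursive estimators which avoid a full tree have been developed for other multistage problems by Grill et al.~\cite{Grill}, Zhang and Jaillet~\cite{ZJ} and \c{S}en et al.~\cite{SHK}.

This paper strengthens the theorem of Pichler and Weinhardt to a sparse recursion. The first process is arbitrary, the second is a tree with at most $m$ successors per node, and the cost is any function with values in $[0,1]$. For every $\alpha>0$ we compute the nested Sinkhorn divergence to accuracy $\delta$ from
\[
 C\,2^{\alpha T}\delta^{-p}\ \text{ scenarios}\qquad\text{and}\qquad C\,\tilde n\,2^{\alpha T}\delta^{-p}\ \text{ evaluations of the cost}
\]
(Theorem~\ref{thm:main}). The constants $C$ and $p$ depend on $m$ and $\alpha$ only. In particular they depend neither on the size of the first process nor on the regularization. They are extremely large, so that the result determines the order of the complexity but does not yet provide a practical method.

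The closest earlier result known to us is due to Drucker~\cite{Drucker}. He approximates the value of an alternating binary game against nature with an exponential saving over exhaustive search, by recursively composing an algorithm for games of fixed depth. The nested distance of two uniform binary trees is such a game, for which his result gives $n^{2-c}$ evaluations with a small constant $c>0$. We obtain $n^{1+\alpha}$ in this case. For a single stage, Beretta and Rubinstein~\cite{BR} approximate the Wasserstein distance in subquadratic time, and Azarmehr et al.~\cite{ABRR} show that the exponent necessarily tends to~$2$ as the accuracy increases. The saving obtained here is thus due to the filtration.

The construction uses several known ideas. These are a recursive composition as in~\cite{Drucker}, the telescoping sums of multilevel Monte Carlo (Giles~\cite{Giles}), and entropic mistake bounds in the tradition of Littlestone and Warmuth~\cite{LW}. The main new step is a potential which controls the delays caused by sparse sampling across many stages.

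\paragraph{Outline of the paper.}
Section~\ref{sec:prelim} states the recursion for a general reference kernel. Section~\ref{sec:sampling} studies its behaviour under sampling. Section~\ref{sec:sparse} constructs the sparse recursion and proves the main theorem. Lower bounds follow in Section~\ref{sec:lower}, and Section~\ref{sec:summary} concludes.

\section{Preliminaries}\label{sec:prelim}

We first fix the setting and then extend the backward recursion to the form needed for sampling.

\subsection{Processes, trees and plans}

Let $\xi=(\xi_1,\dots,\xi_T)$ be a process on standard Borel spaces, given by Borel transition kernels. Its realizations $x$ are called \emph{scenarios}, and $x_{:t}$ is the history up to stage~$t$. A \emph{draw} is one sample of $\xi_t$, given a history of stage $t-1$ which has been generated before. Draws are our only access to~$\xi$.

The second process is a tree with $T$ stages, $\tilde n$ leaves and positive transition probabilities~$\tilde P$. The set $j+$ of direct successors of a node~$j$ has at most $m$ elements, where $m\ge2$. The nodes on the path to a leaf~$j$ are $j_1,\dots,j_T=j$. A \emph{cost} is a bounded Borel function $f(x,j)$ of a scenario and a leaf.

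A \emph{kernel} $\pi$ consists of Borel functions $\pi_t(\,\cdot\mid x_{:t})$ on the nodes of stage~$t$, which are probability vectors on $j+$ for every node~$j$ of stage $t-1$. For a leaf~$j$ put $\pi(j\mid x)\coloneqq\prod_t\pi_t(j_t\mid x_{:t})$, and write
\[
 \E_\pi f\coloneqq\E\sum_j\pi(j\mid\xi)\,f(\xi,j),\qquad D(\pi\mid\sigma)\coloneqq\E_\pi\log\frac\pi\sigma .
\]

\begin{definition}[Nested Sinkhorn divergence]\label{def:Gamma}
Let $\sigma$ be a strictly positive kernel, the \emph{reference}. A kernel $\pi$ is a \emph{plan} if
\begin{equation}\label{eq:plan}
 \E\big[\pi_t(\,\cdot\mid\xi_{:t})\bigm| x_{:t-1}\big]=\E\big[\sigma_t(\,\cdot\mid\xi_{:t})\bigm| x_{:t-1}\big]\quad\text{for all $t$ and $x_{:t-1}$.}
\end{equation}
For $\lambda\in(0,\infty]$ set
\[
 F(\pi,f)\coloneqq\E_\pi f+\frac1\lambda D(\pi\mid\sigma),\qquad
 \Gamma^\sigma_\lambda(f)\coloneqq\inf_{\pi\text{ plan}}F(\pi,f),
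\]
where the entropy term is absent for $\lambda=\infty$. Indices are omitted if they are clear.
\end{definition}

The functional $\Gamma$ is monotone, commutes with the addition of constants, and satisfies
\begin{equation}\label{eq:basic}
 \Gamma(0)=0,\qquad \Gamma_\lambda(f)=c\,\Gamma_{c\lambda}(f/c)\quad(c>0),\qquad
 \Gamma(f)-\Gamma(f')\le\E\sum_j(f-f')^+(\xi,j).
\end{equation}
If $\xi$ is a finite tree, the matrices $\pi(j\mid x)$ of all plans form a polytope. Indeed, they are characterized by linear conditions: the mass below a node of stage~$t$ depends on $x_{:t}$ only, and \eqref{eq:plan} holds after multiplication by the mass below the preceding node.

\begin{remark}\label{rem:nested}
The case of interest is $\sigma=\tilde P$. The plans are then the feasible (bicausal) couplings of the nested distance, cf.\ Backhoff et al.\ \cite[Proposition~5.1]{BBLZ}, and $\Gamma_\infty(d^r)$ is the $r$-th power of the nested distance of order~$r$. If $\xi$ is a tree with law~$P$, the divergence including the entropy in~\cite{PW} equals $\Gamma_\lambda(d^r)-\frac1\lambda\big(H(P)+H(\tilde P)\big)$, with the same optimal plan. Here $H$ is the Shannon entropy. As $\E_\pi\log\pi\le0$, every plan satisfies
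\begin{equation}\label{eq:entropy}
 D(\pi\mid\tilde P)\le H(\tilde P)\le\log\tilde n,\qquad\text{and hence}\qquad 0\le\Gamma_\lambda-\Gamma_\infty\le\frac{\log\tilde n}\lambda .
\end{equation}
\end{remark}

\subsection{The nested recursion}

From now on $\lambda<\infty$, unless stated otherwise. For vectors $\beta$, $v$ and a probability vector~$q$ let
\[
 h(\beta,v,q)\coloneqq\sum_iq_i\beta_i-\frac1\lambda\log\sum_iq_i\,e^{\lambda(\beta_i-v_i)} .
\]
Starting from $V_T\coloneqq f$, define
\begin{equation}\label{eq:rec}
 V_{t-1}(x_{:t-1},j)\coloneqq\sup_{\beta\in\mathbb R^{j+}}\E\big[h\big(\beta,V_t(\xi_{:t},\cdot),\sigma_t(\,\cdot\mid\xi_{:t})\big)\bigm|x_{:t-1}\big],
\end{equation}
with all vectors restricted to $j+$. This is the dual of a Sinkhorn problem with at most $m$ columns. For two trees and $\sigma=\tilde P$, the identity $\Gamma(f)=V_0$ below is \cite[Theorem~4.1]{PW}. Equation~\eqref{eq:tilt} is a form of the Pythagorean identity of Csisz\'ar~\cite{Csiszar}.

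\begin{prop}[Nested recursion]\label{prop:rec}
It holds that $\Gamma^\sigma(f)=V_0$. There is a strictly positive optimal plan~$\sigma^f$, and
\begin{equation}\label{eq:tilt}
 F(\pi,f)=V_0+\frac1\lambda D(\pi\mid\sigma^f),\qquad
 \Gamma^\sigma(f+g)=\Gamma^\sigma(f)+\Gamma^{\sigma^f}(g)
\end{equation}
for all plans $\pi$ and costs $g$. If $0\le f\le1$, then $0\le V_t\le1$, and the supremum in~\eqref{eq:rec} is attained in $[0,m]^{j+}$.
\end{prop}

\begin{proof}
By~\eqref{eq:basic} we may assume that $0\le f\le1$. If $0\le v\le1$, then $h(0,v,q)\ge0$, and $h(\beta,v,q)\le1$ by Jensen's inequality. Hence $0\le V_t\le1$.

The gradient of $h$ in $\beta$ is $q-q^\beta$, where $q^\beta$ is the probability vector proportional to $q_ie^{\lambda(\beta_i-v_i)}$. Suppose that the ordered components of $\beta$ have a gap larger than~$1$, and let $I$ collect the indices above it. Then $q^\beta(I)\ge q(I)$. Lowering these components until the gap equals~$1$ therefore does not decrease~$h$, whatever $v$ and $q$ are. Since $h$ is invariant under adding a constant to~$\beta$, the supremum is attained in $[0,m]^{j+}$. By strict concavity the maximizer with smallest component~$0$ is unique, and it is thus a Borel function of $x_{:t-1}$.

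Let $\sigma_t^f$ be the vector $q^\beta$ at this maximizer. The first order condition says that $\sigma^f$ is a plan. Further,
\[
 V_t(x_{:t},i)+\frac1\lambda\log\frac{\sigma_t^f(i\mid x_{:t})}{\sigma_t(i\mid x_{:t})}
 =\beta_i-\sum_{i'\in j+}\sigma_t(i'\mid x_{:t})\,\beta_{i'}+h(\beta,V_t,\sigma_t),\qquad i\in j+.
\]
Under any plan, the conditional expectation of the right hand side given $(x_{:t-1},j)$ is $V_{t-1}(x_{:t-1},j)$, by~\eqref{eq:plan}. Summing over $t$ gives $\E_\pi\big[f+\frac1\lambda\log(\sigma^f/\sigma)\big]=V_0$, which is the first identity in~\eqref{eq:tilt}. The remaining assertions follow, as $\sigma$ and $\sigma^f$ have the same plans.
\end{proof}

\section{Sampling the Sinkhorn divergence}\label{sec:sampling}

This section treats a problem with $k$ stages, so that the tree has at most $M\coloneqq m^k$ leaves. All estimates are uniform in the process, in $\sigma$ and in~$\lambda$. We use the inequalities of Hoeffding, McDiarmid and Pinsker in their standard forms, cf.~\cite{BLM}.

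\subsection{Sampled trees}

A \emph{sampled tree of width $N$} is built by attaching $N$ independent draws to each of its nodes, each with probability $1/N$. Equal draws count as different nodes. Costs and the reference kernel are inherited from~$\xi$. We write $\hat\Gamma$ for the functional of Definition~\ref{def:Gamma} with the sampled tree in place of~$\xi$. Note that both sides of~\eqref{eq:plan} are then empirical means.

\begin{lemma}\label{lem:tree}
There is $C_m\ge1$, depending on $m$ only, such that for $\zeta\in(0,1]$, $N\ge(C_mM/\zeta)^3$ and every cost $0\le g\le1$,
\[
 \mathbb P\big(|\hat\Gamma(g)-\Gamma(g)|>\zeta\big)\le e^{-1/\zeta}.
\]
\end{lemma}

\begin{proof}
For $\beta\in[0,m]^{j+}$ and $0\le v\le1$ the function $h$ takes values in $[-m,1]$. In the maximum norm it is $2$-Lipschitz in $\beta$ and $1$-Lipschitz in~$v$. Hoeffding's bound on a grid of mesh $1/N$ shows that the expectation in~\eqref{eq:rec} and its empirical mean differ, uniformly in~$\beta$, by a quantity with mean at most
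\begin{equation}\label{eq:onestep}
 (m+1)\sqrt{\frac{\log\big(2(mN+1)^m\big)}{2N}}+\frac4N\le C'_m N^{-1/3}.
\end{equation}
Let $e_t$ be the supremum of $\E|\hat V_t-V_t|$ over all histories and nodes of stage~$t$. Then $e_k=0$ and $e_{t-1}\le m\,e_t+C_m'N^{-1/3}$. Thus $e_0\le C_m'MN^{-1/3}\le\zeta/2$ for $C_m\ge2C_m'$. Exchanging one of the $N$ independent subtrees at the root changes $\hat\Gamma(g)$ by at most $(m+1)/N$. By McDiarmid's inequality the probability in question is at most $\exp\big(-N\zeta^2/(2(m+1)^2)\big)$, which proves the claim for $C_m$ large.
\end{proof}

Identity~\eqref{eq:tilt} moves the known part of a cost into the reference, where it causes no sampling error. We apply it repeatedly. A \emph{ladder} is a sequence of costs $f_1,\dots,f_L$, $L\ge2$, such that $f_L$ is constant and $|f_l-f_{l+1}|\le2^{l+1}$.

\begin{lemma}[Compression]\label{lem:compress}
Let $\zeta\in(0,1]$, $L\ge2$ and $B\coloneqq(128\,C_mM/\zeta)^{3k}$. There are random finite trees $\tree_{L-1},\dots,\tree_1$, where $\tree_l$ has at most $B^l$ scenarios and is sampled from $\tree_{l+1}$ (with $\tree_L\coloneqq\xi$), with the following property. For every ladder and every~$\lambda$, the values of $f_l$ on $\tree_l$ $(l\le L)$ determine a number $a$ and a reference on $\tree_1$, with functional $\hat\Gamma$, such that
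\[
 \mathbb P\big(|\Gamma(f_1+g)-a-\hat\Gamma(g)|>\zeta R\big)\le e^{-1/\zeta}
\]
for every $R\ge1$ and every cost $g$ with $|g|\le R$.
\end{lemma}

\begin{proof}
Give $\tree_l$ the width $\lceil(C_mM/\zeta_l)^3\rceil\le B^{l/k}$, where $\zeta_l\coloneqq4^{-l-2}\zeta$. Write $\Gamma_{[l]}$ for the functional on~$\tree_l$ and put $\sigma_L\coloneqq\sigma$. For $l=L-1,\dots,1$ solve the problem on $\tree_l$ with reference $\sigma_{l+1}$ and cost $f_l-f_{l+1}$. Let $a_l$ be its value and $\sigma_l$ its optimal plan. By~\eqref{eq:tilt},
\[
 \Gamma_{[l]}^{\sigma_{l+1}}(f_1+g-f_{l+1})=a_l+\Gamma_{[l]}^{\sigma_l}(f_1+g-f_l).
\]
We have $|f_1+g-f_{l+1}|\le2^{l+3}R$. Apply Lemma~\ref{lem:tree}, rescaled by~\eqref{eq:basic} and conditionally on the larger trees. It shows that the left hand side differs from $\Gamma_{[l+1]}^{\sigma_{l+1}}(f_1+g-f_{l+1})$ by at most $2^{l+4}R\zeta_l=2^{-l}\zeta R$, except with probability $e^{-1/\zeta_l}$. Summing over $l$ gives the claim with $a\coloneqq f_L+\sum_la_l$ and the reference~$\sigma_1$.
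\end{proof}

\subsection{Estimates from few scenarios}

The tree $\tree_1$ still has exponentially many scenarios. A few of them suffice if the regularization is strong. For general $\lambda$ they still provide a weak estimate.

\begin{lemma}\label{lem:few}
Let $\xi$ be a known finite tree with known reference, let $0\le g\le1$, $\eta\in(0,1]$ and $R\coloneqq32M/\eta^2$. Suppose that $g(x,\cdot)$ is evaluated at $b$ independent scenarios~$x$. From these values one can compute
\begin{enumerate}
 \item\label{it:smooth} if $\lambda\le\eta$, a number within $\eta/2$ of $\Gamma(g)$;
 \item\label{it:weak} for every $\lambda$, a number $y$ with $\Gamma(-Rg)\le y\le\Gamma(-g)+\eta$.
\end{enumerate}
Each assertion fails with probability at most $2e^{-b\eta^2/8}$.
\end{lemma}

\begin{proof}
The stated probability is Hoeffding's bound for a deviation of $\eta/4$ of a sample mean of variables in $[0,1]$.

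\ref{it:smooth} By Pinsker's inequality, $0\ge\Gamma(g)-\E_\sigma g\ge\min_{v\ge0}(-v+2v^2/\lambda)=-\lambda/8$. It suffices to take the sample mean of $\sum_j\sigma(j\mid x)g(x,j)$.

\ref{it:weak} Let $\bar\pi$ maximize $\E\sum_j\log\pi(j\mid\xi)$ on the convex, compact set of plans with $D(\pi\mid\sigma)\le\lambda$. This set contains $\sigma$, so $\bar\pi$ is strictly positive. The first order condition gives $\E_\pi[1/\bar\pi]\le M$ for every $\pi$ in the set. Define
\[
 G(x)\coloneqq\min\Big\{1,\ \frac{4M}\eta\sum_j\bar\pi(j\mid x)g(x,j)\Big\}.
\]
Put $y\coloneqq-1$ if the sample mean of $G$ is at least $\eta/2$, and $y\coloneqq0$ otherwise. Assume that this mean is within $\eta/4$ of $\E G$.

If $y=-1$, then $y\le\Gamma(-g)$. Moreover $\E G\ge\eta/4$, so that $\E_{\bar\pi}g\ge\eta^2/(16M)$ and $\Gamma(-Rg)\le1-R\E_{\bar\pi}g\le-1$.

If $y=0$, then $\Gamma(-Rg)\le y$ and $\E G\le3\eta/4$. Distinguishing whether or not $\bar\pi(j\mid x)\ge\eta/(4M)$ shows that
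\[
 g(x,j)\le G(x)+\frac{\eta}{4M\,\bar\pi(j\mid x)} .
\]
The optimal plan $\pi$ for $-g$ satisfies $D(\pi\mid\sigma)\le\lambda$, because $\Gamma(-g)\le0$. Hence $\E_\pi g\le\E G+\eta/4\le\eta$, and $\Gamma(-g)\ge-\eta$.
\end{proof}

\section{Sparse entropic transitions}\label{sec:sparse}

We return to $\sigma=\tilde P$ and divide the horizon into blocks of $k$ stages. The estimates at the end of a block improve in rounds $s=1,\dots,S$. The root of the block sees the current round on $b$ scenarios only, and earlier rounds on geometrically more. If every block passed an improvement on with a delay of one round, nothing would be saved. We show that the average delay is a small fraction of a round.

The parameters are
\begin{equation}\label{eq:par}
\begin{gathered}
 \eps\coloneqq k^{-3},\qquad\eta\coloneqq\eps/5,\qquad S\coloneqq2^{k^{12}},\qquad b\coloneqq k^{26},\qquad J\coloneqq\lceil\eta^{-2}\log M\rceil,\\
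 R\coloneqq32M/\eta^2,\qquad\zeta\coloneqq\eta/(2R),\qquad\chi\coloneqq\eps/(2MS),\qquad\gamma\log\gamma=4S,
\end{gathered}
\end{equation}
with $M=m^k$ and $B$ from Lemma~\ref{lem:compress}. Throughout, $k$ is sufficiently large in terms of~$m$, and implied constants depend on $m$ only. Note that
\begin{equation}\label{eq:orders}
 J=O(k^7),\qquad\log R=O(k),\qquad\log B=O(k^2),\qquad\gamma=O(k^{-12}S).
\end{equation}

\subsection{The transition through one block}

Consider a problem with $k$ stages and costs $U^{-\nu},\dots,U^0,\dots,U^S$, where $\nu\ge1$, such that
\begin{equation}\label{eq:refine}
 U^0\ge U^1\ge\dots\ge U^S,\qquad|U^{-i}-U^{-i-1}|\le2^iS\quad(0\le i<\nu),\qquad U^{-\nu}\text{ is constant}.
\end{equation}
Rare, large improvements are invisible in a small sample, so we truncate them. For $s,c\in\{1,\dots,S\}$, $n\ge0$ and $\theta\in(0,1]$ let
\begin{align*}
 \varphi_n^{s,c}(U)&\coloneqq\max_{0\le i\le\min(n,s)}\big(U^i-c\,(2^{s-i}-1)\big),\\
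 \cut^{s,c}_\theta(U)&\coloneqq\max\big\{\varphi^{s,c}_{s-1}(U),\ (1-\theta)\big(\varphi^{s,c}_{s-1}(U)+c\big)+\theta\,U^s\big\}.
\end{align*}
The map $\cut_\theta^{s,c}$ is monotone in $U$ and commutes with the addition of constants. It lets a fraction $\theta$ of the improvement in round $s$ pass, up to the amount~$c$. We have $\cut_1^{s,c}=\varphi_s^{s,c}\ge U^s$ and $\varphi_{s-1}^{s,c}+c\ge U^s$, and~\eqref{eq:refine} implies
\begin{equation}\label{eq:incr}
 0\le\varphi_n^{s,c}-\varphi_{n-1}^{s,c}\le c\,2^{s-n}\qquad(1\le n\le s).
\end{equation}

Draw the trees $\tree_{S+\nu-1},\dots,\tree_1$ of Lemma~\ref{lem:compress}, and then $b$ independent scenarios from~$\tree_1$.

\begin{prop}[Sparse transition]\label{prop:block}
There are estimates $u^1,\dots,u^S$ with the following properties.
\begin{enumerate}
 \item\label{it:data} The estimate $u^s$ uses only $U^0,\dots,U^s$ on the $b$ scenarios, $U^0,\dots,U^{s-l}$ on $\tree_l$ for $1\le l<s$, and $U^{-i}$ on $\tree_{S+i}$ for $0\le i<\nu$.
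 \item\label{it:bounds} For every plan $\pi$ there are nonrandom $\theta_1,\dots,\theta_S\in\{1,1/R\}$, at most $J$ of which equal $1/R$, such that with probability at least $1-\chi$
 \begin{equation}\label{eq:block}
  \Gamma(U^s)\le u^s\le F\big(\pi,\cut^{s,c}_{\theta_s}(U)\big)+\eps c\qquad\text{for all }s,c\in\{1,\dots,S\}.
 \end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
A \emph{list} is a sequence $A=\big((s_1,c_1),\dots,(s_n,c_n)\big)$ in $\{1,\dots,S\}^2$ with $s_1<\dots<s_n$. Its value is
\[
 W_A\coloneqq\min_{\pi'}\Big[\sum_i\frac1{c_i}F\big(\pi',\cut_1^{s_i,c_i}(U)\big)+\frac1\eta D(\pi'\mid\tilde P)\Big].
\]
Thus $W_\emptyset=0$, and $W_A$ is a nested Sinkhorn divergence with a parameter $\lambda_A\le\eta$.

Fix a round $s$ and a nonempty list with $s_n\le s$. Put
\[
 f_l\coloneqq\sum_i\frac1{c_i}\,\varphi^{s_i,c_i}_{\max(s-l,0)}(U)\qquad(0\le l\le S).
\]
Then $W_A=\Gamma_{\lambda_A}(f_0)$, and $f_S$ equals $U^0\sum_i1/c_i$ up to a constant. Define $f_{S+i}$ by replacing $U^0$ with $U^{-i}$ in $f_S$. As the $s_i$ are distinct, \eqref{eq:incr} gives $0\le f_l-f_{l+1}\le2^{l+1}-1$ for $l<S$. Further $|f_{S+i}-f_{S+i+1}|\le2^iS^2\le2^{S+i+1}$. Hence $f_1,\dots,f_{S+\nu}$ is a ladder, and $0\le f_0-f_1\le1$. Lemma~\ref{lem:compress} and Lemma~\ref{lem:few}\,\ref{it:smooth}, applied with $g=f_0-f_1$, yield an estimate with $|\hat W_A-W_A|\le\eta$. Set $\hat W_\emptyset\coloneqq0$.

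We define $u^s$ as the smallest of the following candidates.

\emph{Candidates of the first kind.} For every list $A'$ of length at most $J$ which arises by appending a pair $(s,c)$ to a list~$A$, take $c\,(\hat W_{A'}-\hat W_A+2\eta)$. This number lies between $c\,(W_{A'}-W_A)$ and $c\,(W_{A'}-W_A+4\eta)$. The minimum of a sum is at least the sum of the minima, so that
\[
 c\,(W_{A'}-W_A)\ge\Gamma\big(\cut_1^{s,c}(U)\big)\ge\Gamma(U^s).
\]

\emph{Candidates of the second kind.} For every $c$ let $(f_l)$ be the ladder of the list $\big((s,c)\big)$, and set
\[
 g\coloneqq\min\big\{1,\ (f_1+1-U^s/c)/R\big\}\in[0,1].
\]
Then $c\,(f_1+1-Rg)\ge U^s$ and $c\,(f_1+1-g)=\cut_{1/R}^{s,c}(U)$. Let $a$ be the number obtained from Lemma~\ref{lem:compress} for the ladder $(f_l+1)$ and the parameter~$c\lambda$, and let $y$ be obtained from Lemma~\ref{lem:few}\,\ref{it:weak} on~$\tree_1$. Take the candidate $c\,(a+y+\eta)$. Lemma~\ref{lem:compress} for the costs $-Rg$ and $-g$, together with~\eqref{eq:basic}, gives
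\[
 \Gamma(U^s)\le c\,(a+y+\eta)\le\Gamma\big(\cut^{s,c}_{1/R}(U)\big)+3\eta c .
\]

All candidates use only the data in~\ref{it:data}. Altogether the two lemmas are applied $S^{O(J)}=\exp(O(k^{19}))$ times. Each application fails with probability at most $\max\{e^{-1/\zeta},2e^{-k^{20}/200}\}$, and $1/\zeta\ge2^k$. So all of them succeed with probability at least $1-\chi$. On this event, \eqref{eq:block} holds with $\theta_s=1/R$ in every round.

It remains to show that $\theta_s=1$ is admissible in all but $J$ rounds. Start with $A=\emptyset$ and go through $s=1,\dots,S$. Call $s$ \emph{exceptional} if for some $c$ the list $A'$ obtained by appending $(s,c)$ satisfies
\[
 W_{A'}-W_A>\frac1cF\big(\pi,\cut_1^{s,c}(U)\big)+\eta .
\]
In this case replace $A$ by $A'$, using the smallest such~$c$. After $n\ge1$ exceptional rounds, sum these inequalities and insert $\pi'=\pi$ in the definition of~$W_A$. With~\eqref{eq:entropy} this gives $n\eta<\eta^{-1}D(\pi\mid\tilde P)\le\eta^{-1}\log M$, that is, $n<J$. All extensions of the current list by a pair $(s,c)$ thus occur among the candidates of the first kind. If $s$ is not exceptional, they give~\eqref{eq:block} with $\theta_s=1$, as $5\eta=\eps$.
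\end{proof}

\subsection{Propagation of delays}

An exceptional round is harmful if most of the improvement is concentrated in it. The following potential penalizes both delay and concentration.

\begin{definition}[Profile]
A \emph{profile} is a vector $Y\in[0,\infty)^{\{0,\dots,S\}}$ for which $z_s\coloneqq S-s+Y_s$ is strictly decreasing. With the decrements $w_s\coloneqq z_{s-1}-z_s$, its potential is
\[
 \Psi(Y)\coloneqq\sum_{s=1}^SY_s+\gamma\sum_{s=1}^S(w_s-1-\log w_s).
\]
The profile is \emph{flat} if $w_s\le\sqrt\gamma$ for all $s$.
\end{definition}

The number $z_s$ will bound the error after round~$s$. As $Y_{S-i}\ge Y_S-i$, we have
\begin{equation}\label{eq:final}
 \Psi(Y)\ge\sum_{i=0}^{S-1}(Y_S-i)^+\ge\tfrac12\min\{Y_S,S\}^2 .
\end{equation}

\begin{lemma}[Flattening]\label{lem:flat}
For every profile $Y$ with $Y_0\le S$ there is a flat profile $Y'\ge Y$ with $Y_0'=Y_0$ and $\Psi(Y')\le\Psi(Y)$.
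\end{lemma}

\begin{proof}
On the profiles $Y'\ge Y$ with $Y_0'=Y_0$ the potential is strictly convex and has compact sublevel sets. Let $Y'$ be its minimizer, with decrements $w_s$, and put $w_{S+1}\coloneqq1$. Each $Y'_s$ with $s\ge1$ may be increased slightly, so that
\[
 0\le\frac{\partial\Psi}{\partial Y_s}=1+\frac\gamma{w_s}-\frac\gamma{w_{s+1}}\qquad(1\le s\le S).
\]
Suppose that $w_s>\sqrt\gamma$ and let $n\coloneqq S+1-s$. Then $\gamma/w_{s+i}<\sqrt\gamma+i$ for $0\le i\le n$, and in particular $\gamma<\sqrt\gamma+n$. It follows that
\[
 \sum_{i=0}^{n-1}w_{s+i}>\gamma\log\frac{\sqrt\gamma+n}{\sqrt\gamma}>\frac\gamma2\log\gamma=2S .
\]
This contradicts $\sum_{s\le S}w_s=S+Y_0'-Y_S'\le2S$.
\end{proof}

\begin{lemma}[Delay in one block]\label{lem:delay}
Let $Y$ be a random flat profile with $\E\Psi(Y)<\infty$ and with nonrandom $Y_0\le S-4\eps$. Let $\theta_1,\dots,\theta_S\in\{1,1/R\}$, with at most $J$ of them equal to $1/R$. Then there is a nonrandom flat profile $Y'$ with
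\[
 Y_0'=Y_0+4\eps,\qquad\Psi(Y')\le\E\Psi(Y)+14\,\eps S,
\]
such that for every $s\ge1$ some $c\in\{1,\dots,S\}$ satisfies
\begin{equation}\label{eq:dominate}
 \E\cut^{s,c}_{\theta_s}(z)+\eps c+\eps\le z'_s .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:flat} it suffices to construct $Y'$ without the requirement of flatness. Let $w_s^*\colon(0,1)\to(0,\sqrt\gamma]$ be the decreasing rearrangement of the random variable~$w_s$, and put $w_s^*\coloneqq1$ for $s\le0$. Define
\[
 \Delta_s\coloneqq\sum_{l\ge0}\int_0^{\eps2^{-l}}w^*_{s-l},\qquad
 \omega_s\coloneqq\int_\eps^1w_s^*,\qquad
 Y'_s\coloneqq\E Y_s+\Delta_s+(1-\theta_s)\,\omega_s+2\eps ,
\]
where $\theta_0\coloneqq1$. As $\Delta_0=2\eps$, we have $Y_0'=Y_0+4\eps$.

\emph{Proof of~\eqref{eq:dominate}.} Fix $s$, and let $q_l\coloneqq w^*_{s-l}(\eps2^{-l})$ and $c\coloneqq\big\lceil\theta_sq_0+\sum_{l=1}^{s-1}2^{-l}q_l\big\rceil$. Then $1\le c\le2\sqrt\gamma+1\le S$. For $1\le n\le s$ it holds that $z_{s-n}-c\,(2^n-2)=z_{s-1}+\sum_{l=1}^{n-1}(w_{s-l}-c\,2^l)$. Since $c\,2^l\ge q_l$, we obtain
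\[
 \varphi_{s-1}^{s,c}(z)+c\le\bar z\coloneqq z_{s-1}+\sum_{l=1}^{s-1}(w_{s-l}-q_l)^+ .
\]
With $c\ge\theta_sq_0$ and $\bar z-z_s\ge w_s$ it follows that $\cut_{\theta_s}^{s,c}(z)\le\bar z-\theta_s\min\{q_0,w_s\}$. We now use the quantile identities (cf.\ Rockafellar and Uryasev~\cite{RU})
\[
 \E(w_{s-l}-q_l)^++\eps2^{-l}q_l=\int_0^{\eps2^{-l}}w^*_{s-l},\qquad\E\min\{q_0,w_s\}-\eps q_0=\omega_s .
\]
Together with $\E z_{s-1}=\E z_s+\int_0^\eps w_s^*+\omega_s$ they give
\[
 \E\cut_{\theta_s}^{s,c}(z)+\eps c\le\E z_s+\Delta_s+(1-\theta_s)\,\omega_s+\eps=z_s'-\eps .
\]

\emph{The new decrements.} For $u\in(0,1)$ let $\ell(u)$ be the number of integers $l\ge0$ with $u<\eps2^{-l}$. Then $\int\ell=2\eps$, $\int\ell^2=6\eps$ and $\Delta_s=\int\sum_{l<\ell(u)}w^*_{s-l}(u)\,\mathrm du$. Put
\[
 X_s(u)\coloneqq w^*_{s-\ell(u)}(u),\qquad\mu_s\coloneqq\int X_s=\E w_s+\Delta_{s-1}-\Delta_s .
\]
We have $\mu_s\ge\omega_s$ and $\sum_{s=1}^S\mu_s\le S+Y_0+2\eps\le2S$. Hence
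\[
 w_s'\ge\mu_s-(1-\theta_s)\,\omega_s\ge\theta_s\mu_s>0,
\]
and $Y'$ is a profile.

\emph{The potential.} Let $v\coloneqq\frac12\sum_{s=1}^S\Var X_s$. On $(0,\sqrt\gamma]$ the second derivative of the logarithm is at most $-1/\gamma$, so that $\gamma\log\mu_s\ge\gamma\int\log X_s+\frac12\Var X_s$. The sum $\sum_s\log X_s(u)$ arises from $\sum_s\log w_s^*(u)$ by omitting at most $\ell(u)$ terms, each at most $\log\sqrt\gamma$. Consequently
\begin{equation}\label{eq:logs}
 \gamma\sum_{s=1}^S\big(\E\log w_s-\log w_s'\big)\le J\gamma\log R+\eps\gamma\log\gamma-v .
\end{equation}
For $l<\ell(u)$ we have $\sum_sw^*_{s-l}(u)\le\sum_sX_s(u)+\ell(u)\sqrt\gamma$. Moreover $\int\ell\,(X_s-\mu_s)\le\frac12\int\ell^2+\frac12\Var X_s$. It follows that
\begin{equation}\label{eq:delays}
 \sum_{s=1}^S\Delta_s\le\sum_{s=1}^S\int\ell X_s+6\eps\sqrt\gamma\le4\eps S+3\eps S+v+6\eps\sqrt\gamma .
\end{equation}
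Finally, $\sum_s(1-\theta_s)\,\omega_s\le J\sqrt\gamma$, and $\sum_s(w_s'-1)=Y_0'-Y_S'$ exceeds $\E\sum_s(w_s-1)$ by at most~$2\eps$. The term $v$ cancels when \eqref{eq:logs} and~\eqref{eq:delays} are added. With $\gamma\log\gamma=4S$ we arrive at
\[
 \Psi(Y')-\E\Psi(Y)\le13\,\eps S+\big(6\eps\sqrt\gamma+J\sqrt\gamma+2\eps\gamma+J\gamma\log R\big).
\]
By~\eqref{eq:orders} the bracket is $O(k^{-4}S)$, which is at most $\eps S$.
\end{proof}

\subsection{The sparse nested recursion}

Let $0\le f\le1$, and add deterministic stages so that $k$ divides~$T$. For a history $x$ whose stage $t$ is a multiple of~$k$, Algorithm~\ref{alg:sparse} estimates the values $V_t(x,j)$ of~\eqref{eq:rec}. It treats all nodes $j$ of stage~$t$ side by side, with the same samples. We write $\Med_l(x,\delta)$ for the median of independent runs of \textsc{Estimate}$(x,\delta)$. Their number is the least odd integer above $8\log(4^{l+1}/\chi)$, which is at most $(l+1)\,b$.

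\begin{algorithm}[t]
\SetKwProg{Proc}{procedure}{}{}
\Proc{\textsc{Estimate}$(x,\delta)$, where $H$ blocks remain after $x$}{
 \lIf{$H=0$}{\Return $f(x,\cdot)$}
 \lIf{$\delta\ge1/2$}{\Return $1/2$}
 set $\kappa\coloneqq4\delta/S$ and $L\coloneqq\lceil\log_2(1/\delta)\rceil$\;
 \Return $\kappa\,U^S$, where $U$ is the output of \textsc{Refine}$\big(x,\min\{H,k^2S\}\big)$\;
}
\Proc{\textsc{Refine}$(x,n)$, with $\delta$, $\kappa$ and $L$ from the calling \textsc{Estimate}}{
 set $a_L\coloneqq0$\;
 \For{$l=L-1$ down to $1$}{let $a_l$ be the projection of $\Med_l(x,2^l\delta)$ onto $[a_{l+1}-2^{l+1}\delta,\ a_{l+1}+2^{l+1}\delta]$\;}
 set $U^{1-l}\coloneqq a_l/\kappa+S/2$ for $l=1,\dots,L$\;
 \eIf{$n=0$}{set $u^1=\dots=u^S\coloneqq\Med_0(x,\delta/2)/\kappa$\;}
 {obtain $u^1,\dots,u^S$ from Proposition~\ref{prop:block} for the block after $x$, with parameter $\kappa\lambda$ and with the costs given by \textsc{Refine}$(x',n-1)$ at the histories $x'$ ending the block\;}
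 set $U^s\coloneqq\max\big\{U^0-S,\ \min\{U^{s-1},u^s\}\big\}$ for $s=1,\dots,S$\;
 \Return $U^{1-L},\dots,U^S$\;
}
\caption{Sparse nested Sinkhorn recursion. Every quantity is computed only when needed.}\label{alg:sparse}
\end{algorithm}

\begin{remark}[Random costs]\label{rem:seed}
The output of \textsc{Refine} satisfies~\eqref{eq:refine} with $\nu=L-1$, but it is random. Call the finite collection of all samples which \textsc{Refine}$(x',n-1)$ can use its \emph{seed}. We adjoin the seed to the last stage of the preceding block. The outputs are then ordinary costs for the enlarged process, and Proposition~\ref{prop:block} is applied to this process. A scenario which is copied from $\tree_{l+1}$ to $\tree_l$ keeps its seed, and only the parts of a seed which are needed are generated. By~\eqref{eq:rec}, the enlargement changes neither the value nor the optimal plan of a cost which does not depend on the seed.
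\end{remark}

We can now state the main result.

\begin{theorem}[Sparse entropic relaxation of the nested distance]\label{thm:main}
For all $m\ge2$ and $\alpha>0$ there are constants $C$ and $p$ with the following property. Let $\xi$ be any process with $T$ stages, let $\tilde P$ be a tree with $\tilde n$ leaves and at most $m$ successors per node, and let $0\le f\le1$, $\lambda\in(0,\infty]$ and $\delta\in(0,1)$. Then $\Gamma_\lambda(f)$ is estimated within~$\delta$, with probability at least $3/4$, from at most
\[
 C\,2^{\alpha T}\delta^{-p}\ \text{ draws}\qquad\text{and}\qquad C\,\tilde n\,2^{\alpha T}\delta^{-p}\ \text{ evaluations of }f .
\]
The convex programs to be solved have total size at most $C\,\tilde n\,2^{\alpha T}\delta^{-p}$. Each is a Sinkhorn problem with at most $m$ columns or has size at most~$C$. The sampling scheme depends only on $m$, $\alpha$, $T$ and~$\delta$.
\end{theorem}

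\begin{proof}
By~\eqref{eq:entropy}, and after halving $\delta$, it suffices to consider $\lambda<\infty$. We analyze \textsc{Estimate}$(x,\delta)$ by induction on~$H$ and, for fixed~$H$, on~$L$. All calls of \textsc{Estimate} which it makes come earlier in this order.

\medskip\noindent\emph{Accuracy.} We show for each node $j$ that the error is at most $\delta$ with probability at least $3/4$. This is clear if $H=0$ or $\delta\ge1/2$. Otherwise, the induction hypothesis and Hoeffding's inequality show that each $\Med_l$ misses its accuracy with probability at most $4^{-l-1}\chi$.

Write $V\coloneqq V_t(x,j)/\kappa$ for the rescaled value at a pair $(x,j)$. These values satisfy~\eqref{eq:rec} with the parameter~$\kappa\lambda$. We claim the following for the output of \textsc{Refine}$(x,n)$ at~$j$, where $n\le k^2S$. There are a flat profile $Y$, depending on $(x,j)$ but not on the seed, and a random variable $Z\ge0$ such that
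\begin{gather}
 Y_0=4\eps n,\qquad\Psi(Y)\le14\,\eps Sn,\qquad\E Z\le\eps/M,\label{eq:inv1}\\
 V-S/8-\eps n-Z\le U^s\le V+S/8+z_s+Z\qquad(0\le s\le S).\label{eq:inv2}
\end{gather}
Note that $4\eps n\le4S/k\le S$. We use induction on $n$ and first show that, with probability at least $1-\chi$,
\begin{equation}\label{eq:u}
 V-S/8-\eps n\le u^s\le V+S/8+z_s\qquad(1\le s\le S).
\end{equation}
For $n=0$ this holds with $Y=0$, because $\delta/2=\kappa S/8$.

For $n\ge1$ mark the quantities at the end of the block by a bar. By Proposition~\ref{prop:rec} and Remark~\ref{rem:seed} we have $V=\Gamma(\bar V)=F(\pi,\bar V)$ for a plan $\pi$ which does not depend on the seed. Apply Proposition~\ref{prop:block} with this plan. By \eqref{eq:basic} and~\eqref{eq:inv2},
\[
 u^s\ge\Gamma(\bar U^s)\ge V-S/8-\eps(n-1)-\E\sum_{j'}\bar Z_{j'}\ge V-S/8-\eps n .
\]
Since $\cut^{s,c}_\theta$ is monotone and commutes with constants, and since $\E_\pi\bar Z\le\eps$, we also have
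\[
 u^s\le V+S/8+\E_\pi\cut_{\theta_s}^{s,c}(\bar z)+\eps c+\eps\qquad\text{for all }c .
\]
Lemma~\ref{lem:delay}, applied to the profile $\bar Y$ under~$\pi$, now provides a flat profile $Y$ which satisfies \eqref{eq:u} and the first two conditions in~\eqref{eq:inv1}. Its construction involves only integrals, quantiles, finitely many comparisons and a unique minimizer. It is thus a Borel function of~$x$, as the next step of the induction requires.

To pass from $u^s$ to $U^s$, let $Z_0\coloneqq(|a_1/\kappa-V|-S/2)^+$, so that $V-Z_0\le U^0\le V+S+Z_0$. If all medians with index above $l$ are accurate, then $|a_{l+1}-\kappa V|\le2^{l+1}\delta$, because projecting onto an interval which contains $\kappa V$ does not increase the error. Hence $Z_0=0$ if no median with $l\ge1$ fails. If $l$ is the largest index of a failure, then $|a_1-\kappa V|\le3\cdot2^{l+1}\delta$, so $Z_0\le2^{l+1}S$. It follows that $\E Z_0\le\chi S$.

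Put $Z\coloneqq Z_0$ if~\eqref{eq:u} holds, and $Z\coloneqq Z_0+S$ otherwise. Then $\E Z\le2\chi S=\eps/M$. In the first case \eqref{eq:inv2} follows from
\[
 \min\{U^0,u^1,\dots,u^s\}\le U^s\le\max\{U^0-S,u^s\}\qquad(s\ge1),
\]
and in the second case from $U^0-S\le U^s\le U^0$. This proves the claim.

Now $\eps n\le S/k$, and \eqref{eq:final} and~\eqref{eq:inv1} give $z_S=Y_S\le S\sqrt{28/k}$. By Markov's inequality, $Z\le1$ with probability at least $3/4$. For large $k$ we then have $|U^S-V|\le S/4=\delta/\kappa$, as required.

\medskip\noindent\emph{Effort.} Let $Q_H(\delta)$ be the largest possible number of calls of \textsc{Estimate} and nodes of sampled trees, taken together, in the execution of \textsc{Estimate}$(x,\delta)$. Set
\[
 K\coloneqq(2B)^S,\qquad2^p\coloneqq K^3,\qquad\rho\coloneqq k\,(b+1).
\]
We show that $Q_H(\delta)\le\rho^H\delta^{-p}$ for $\delta<1$. If $H=0$ or $\delta\ge1/2$, then $Q_H(\delta)=1$. Otherwise $\delta^{-p}\ge K^3$.

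Call the computation of $U^1,\dots,U^s$ by \textsc{Refine} a \emph{request of order} $s\ge1$. By Proposition~\ref{prop:block}\,\ref{it:data}, it causes $b$ requests of order $s$ and at most $B^l$ requests of order $s-l$, one block later. If a request of order $s$ has weight $(2B)^s$, the total weight grows by a factor of at most $b+1$ per block. So there are at most $(b+1)^iK$ requests located $i$ blocks after~$x$.

Consider one of them, with $i<n\coloneqq\min\{H,k^2S\}$. For $1\le l<L$ it needs $a_l$ on $\tree_{S+l-1}$. This takes at most $B^{S+l-1}(l+1)\,b$ calls with accuracy $2^l\delta<1$. The bound for $l=L-1$ also dominates the number of nodes of all its trees. By the induction hypothesis, these calls and nodes contribute at most
\[
 \sum_{l\ge1}B^{S+l}(l+1)\,b\,\rho^{H-i}(2^l\delta)^{-p}\le3bBK^{-2}\rho^{H-i}\delta^{-p}.
\]
The sum over all requests is at most $6bBK^{-1}\rho^H\delta^{-p}$. The initial call and the computation of the $a_l$ at $x$ itself add at most $(1+3b)K^{-3}\rho^H\delta^{-p}$.

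There remain at most $b\,(b+1)^nK$ calls with accuracy $\delta/2$, located $n$ blocks after~$x$. If $n=H$, each of them counts~$1$, and they contribute at most $bK^{-2}\rho^H\delta^{-p}$. If $n=k^2S$, they contribute at most
\[
 b\,(b+1)^nK\cdot\rho^{H-n}K^3\delta^{-p}=b\,K^4k^{-k^2S}\rho^H\delta^{-p}.
\]
By~\eqref{eq:orders} we have $\log K=O(k^2S)$. Hence all factors in front of $\rho^H\delta^{-p}$ tend to $0$ as $k\to\infty$, and the induction is complete for large~$k$.

Finally, choose $k$ so large that also $\rho\le2^{\alpha k}$, which is possible as $\rho$ is a polynomial in~$k$. At the root, $Q_H(\delta)\le\rho\,2^{\alpha T}\delta^{-p}$. This bounds the number of draws and the number of scenarios at which $f(x,\cdot)$ is evaluated. Each node of a sampled tree is paired with at most $\tilde n$ nodes of~$\tilde P$, and each pair enters a number of problems~\eqref{eq:rec} which is bounded in terms of $m$ and~$k$. The programs for $\bar\pi$ in Lemma~\ref{lem:few} are posed on $\tree_1$ and have bounded size.
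\end{proof}

\begin{remark}
As in~\cite{PW}, the local problems are regarded as solved exactly. A median of repeated runs reduces the probability of failure to any level, at logarithmic cost. A cost $d^r$ with values in $[0,\bar d\,]$ is covered by replacing $\delta$ with $\delta/\bar d$. If $\bar d$ grows polynomially in~$T$, as for the $\ell^1$-distance of bounded paths, the additional factor is absorbed in $2^{\alpha T}$.
\end{remark}

\begin{corollary}[Almost linear effort]\label{cor:linear}
If every inner node of $\tilde P$ has between $2$ and $m$ successors, then $C\,\tilde n^\alpha\delta^{-p}$ draws and $C\,\tilde n^{1+\alpha}\delta^{-p}$ evaluations of the cost suffice, for every process $\xi$ and every $\lambda\in(0,\infty]$.
\end{corollary}

\begin{proof}
In this case $2^T\le\tilde n$.
\end{proof}

The full recursion provides the optimal plan along with the value. The sparse recursion provides a nearly optimal plan which is exactly feasible. Feasibility is obtained by the replica argument of Hartline et al.~\cite{HKM}.

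\begin{corollary}[The transport plan]\label{cor:plan}
In the setting of Theorem~\ref{thm:main} there is a plan $\hat\pi$ with $F(\hat\pi,f)\le\Gamma_\lambda(f)+\delta$, and hence $D(\hat\pi\mid\tilde P^f)\le\lambda\delta$ for the optimal plan $\tilde P^f$ if $\lambda<\infty$. While $\xi$ is observed, a path of the tree can be sampled from $\hat\pi(\,\cdot\mid\xi)$ stage by stage, within the bounds of Theorem~\ref{thm:main} for larger $C$ and~$p$.
\end{corollary}

\begin{proof}
Again we may assume that $\lambda<\infty$. Suppose that $(x_{:t-1},j)$ has been reached and $\xi_t$ is observed. Add $N-1$ independent draws given $x_{:t-1}$. At each of the $N$ histories estimate $V_t$ by an independent median of $O(\log(1/\delta'))$ runs with accuracy~$\delta'$, projected onto $[0,1]$. The mean error is then at most $2\delta'$ for each successor of~$j$. With these estimates as costs, solve the Sinkhorn problem between the uniform distribution on the $N$ histories and $\tilde P(\,\cdot\mid j)$. Choose the next node from the conditional distribution given the observed history.

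Let $\hat\pi_t$ be this distribution, averaged over all auxiliary samples. The $N$ histories are exchangeable and the solution is unique, so \eqref{eq:plan} holds exactly. Exchangeability, convexity of the relative entropy and~\eqref{eq:onestep} give
\[
 \E\Big[\sum_{i\in j+}\hat\pi_t(i\mid\xi_{:t})\Big(V_t(\xi_{:t},i)+\frac1\lambda\log\frac{\hat\pi_t(i\mid\xi_{:t})}{\tilde P(i\mid j)}\Big)\Bigm|x_{:t-1}\Big]\le V_{t-1}(x_{:t-1},j)+C_m'N^{-1/3}+4m\delta'.
\]
Sum over $t$, with $N\coloneqq\lceil(2C_m'T/\delta)^3\rceil$ and $\delta'\coloneqq\delta/(8mT)$. This proves the bound on~$F$, and~\eqref{eq:tilt} gives the bound on~$D$. The effort increases by a polynomial in $T/\delta$, which is absorbed by applying Theorem~\ref{thm:main} with $\alpha/2$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Two standard arguments show that the exponent in Corollary~\ref{cor:linear} cannot be lowered below~$1$, that some power of $1/\delta$ is needed, and that randomization is essential.

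\begin{prop}\label{prop:lower}
Let both processes be the uniform $m$-ary tree with $n=m^T$ leaves, and consider methods which estimate $\Gamma_\lambda(f)$ within $\delta$ for all costs $0\le f\le1$.
\begin{enumerate}
 \item Let $0\le t\le T$, $\delta<m^{-t}/4$ and $2m^t\log n\le\lambda\le\infty$. A method with success probability $3/4$ needs at least $n\,m^t/2$ evaluations of~$f$.
 \item For $\delta<1/4$ and every $\lambda\in(0,\infty]$, a deterministic method needs more than $n^2/2$ evaluations.
\end{enumerate}
\end{prop}

\begin{proof}
The cost $f\equiv1$ has the value $1$.

(i) Choose an automorphism $\psi$ of the tree and a node of stage $t$, uniformly and independently. Change $f(i,\psi(i))$ to $0$ for all leaves $i$ below this node. The plan induced by $\psi$ shows that the new value is at most $1-m^{-t}+\lambda^{-1}\log n\le1-m^{-t}/2$. The runs on the two costs must therefore differ with probability at least $1/2$. They agree until a changed entry is evaluated, and each given entry is changed with probability $m^{-t}/n$.

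(ii) Suppose that the method evaluates at most $n^2/2$ entries of $f\equiv1$. Setting all other entries to $0$ does not affect its output. The product plan shows that the value drops to at most $1/2$.
\end{proof}

\begin{remark}[Bounded branching]
The dependence of the constants on $m$ cannot be removed. By Azarmehr et al.\ \cite[Theorem~2]{ABRR}, for every $\alpha>0$ there is $\delta>0$ such that estimating the Wasserstein distance of two measures on $n$ points within~$\delta$, for a metric bounded by~$1$, takes $\Omega(n^{2-\alpha})$ evaluations. This is the case $T=1$ and $m=n$.
\end{remark}

\section{Summary}\label{sec:summary}

The backward recursion for the nested Sinkhorn divergence can be thinned out to a subexponential number of scenarios of one process, provided that the other is a tree with bounded branching. The value and a feasible plan are then obtained with an effort which is polynomial in the accuracy and, for trees branching at every node, almost linear in the size of the tree. The regularization parameter does not enter the bounds, so that they hold for the nested distance as well. Even there the entropy is essential, as the estimates are built from strongly regularized problems.

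Our proof gives an exponent $p$ larger than $2^{k^{12}}$, and we do not claim any practical gain in speed. It remains open whether moderate constants are possible, and whether the factor $2^{\alpha T}$ can be replaced by $\tilde n^\alpha$ for very unbalanced trees.

\end{document}
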